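\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\VV}{\mathcal{V}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\dz}{\operatorname{dz}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\nnum}{\nonumber}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{assumption}{\bf Assumption}[section]

\begin{document}

\title{Communication-Free Adaptive Frequency Control of Linearized Power Systems with Actuator Limits and Unknown Sinusoidal Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider connected, damped, linearized power networks with turbine-governor dynamics, demand response and actuator limits. Each net load is a finite sum of sinusoids whose number and frequencies are unknown and have no known bounds. Each bus knows only its own parameters and noise-free local measurements. We give a necessary and sufficient capacity condition for restoring the frequency, and a decentralized controller that restores it whenever the condition holds, exponentially if it holds strictly. For finite limits we add a learning layer, which needs growing memory, a common clock and a shared sequence of random signs, but no messages. The combined controller keeps these guarantees. When the condition fails, it almost surely attains the long-run mean-square frequency deviation of the best centralized input chosen with knowledge of the network and of all future loads.
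\end{abstract}

\section{Introduction}
Wind and solar generation make the net load of a grid fluctuate persistently. Internal model controllers can cancel such fluctuations, provided the actuators deliver whatever is asked of them. Steam valves, however, have finite travel, and electricity prices have floors and caps. Under these limits the nominal frequency may be out of reach, and a bus that regulates its own frequency can make the deviation at its neighbors much worse. One would like local controllers that restore the frequency whenever this is possible and otherwise minimize the network-wide deviation, without being told which situation they face.

\textbf{Literature review.}
Trip, B\"urger and De Persis~\cite{trip} use internal models for loads generated by known exosystems. Our starting point is the work of Kim, Zhu and Lian~\cite{kzl}. For known load frequencies, they prove exponential stability with turbine-governor and demand response dynamics. For unknown frequencies, their Theorem~V.1 gives asymptotic convergence, provided these dynamics are removed and each bus knows the number of sinusoids and a bound on their frequencies. Wang et al.~\cite{wang} add economic dispatch of the constant load by neighbor communication, again with direct actuation and a known number of sinusoids. Silani et al.~\cite{silani} obtain local results for a nonlinear network with turbine dynamics and a known exosystem. These results do not cover actuator limits.

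In general output regulation, adaptive internal models go back to~\cite{nikiforov,serrani}. For known linear plants, Marino and Santosuosso~\cite{marino} obtain exponential regulation from an upper bound on the exosystem order. Li and Weiss~\cite{liweiss} need no such bound and allow noise, given a band that contains the frequencies. Both designs are centralized and have unconstrained inputs. Regulation under saturation with a known exosystem is studied in~\cite{lin}. For constant disturbances, Agner et al.~\cite{agner} show that decentralized anti-windup control reaches an optimal equilibrium in a class of resource sharing networks. Ghai et al.~\cite{ghai} bound the regret of multi-agent control relative to a class of policies. Their agents know the dynamics and observe the joint cost and each other's inputs.

\textbf{Contribution statement.}
We strengthen Theorem~V.1 of~\cite{kzl} in two steps, with the same linear network model and no additional measurements.

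(1) Theorem~\ref{th1} treats the full actuator dynamics, needs no information on the number or the size of the load frequencies, and allows input limits. It identifies exactly when some admissible input restores the frequency, and shows that one decentralized controller then does so. The gain condition is local. Convergence is exponential when the capacity condition is strict, in particular when there are no limits.

(2) Theorem~\ref{th2} removes the capacity condition, for finite limits. Without messages or a network model, the buses almost surely incur an integral square frequency error on $[0,T]$ within $O(Te^{-\sqrt{\ln T}})$ of the centralized noncausal optimum. For almost periodic loads the gap is $o(T)$. This step uses a common clock, shared random signs and growing memory. We know of no earlier communication-free controller with this guarantee for time-varying loads.

Several ingredients are borrowed. The adaptive law is the usual gradient law~\cite{nikiforov,sastry}, and input-independent residuals appear in~\cite{wang,liweiss}. The resets in Section~\ref{sec:design1} follow finitely convergent methods for convex inequalities~\cite{polyak}. Evaluating an adjoint by a time-reversed experiment is known in learning control~\cite{ye,aarnoudse} and in reciprocal physical media~\cite{hermans}. We also use one-point random gradient estimates~\cite{flaxman}, repetitive control~\cite{hara}, online gradient descent~\cite{zinkevich}, exponential weights~\cite{cbl}, and the splitting of a joint regret into local linear regrets~\cite{ghai}.

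\textbf{Notations.}
We write $\partial=d/dt$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ for the $L^p$ norm and the $L^2$ inner product on the interval under discussion. A proper transfer matrix also denotes its input-output operator, started from rest at the left end of that interval. The projection onto a closed interval $U$ is $\sat_U$, applied pointwise to functions, and $\dz_U(x)=x-\sat_U(x)$. A signal tends to zero \emph{exponentially} if it is $O(e^{-\gamma t})$ for some $\gamma>0$. The constants in this bound may depend on the network, the loads and the initial state.

\section{System Model}\label{sec:model}
The model is that of~\cite{kzl}, with input limits added. All variables are deviations from nominal values.

\subsection{Power network model}
The buses $\VV=\GG\cup\LL$, divided into generator and load buses, are the vertices of a connected undirected graph. Line $(i,j)$ has stiffness $t_{ij}=t_{ji}>0$, and $L$ is the Laplacian with these weights. Bus $i$ has angle $\theta_i$, frequency $w_i$, net load $d_i$, controlled injection $p_i$ and outflow $P_{\NN_i}=(L\theta)_i$. The swing equations are
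\begin{align}
\dot\theta=w,\qquad m\dot w=-Dw-L\theta+p-d,
\label{swing}
\end{align}
where $m=\diag(m_i)$ and $D=\diag(D_i)$ have positive diagonal entries.

For $p=d$, the energy $\frac12w^Tmw+\frac12\theta^TL\theta$ has derivative $-w^TDw$, and $w\equiv0$ forces $L\theta=0$. Hence~\eqref{swing} is exponentially stable in the state $(w,L\theta)$. Its transfer matrix from $p-d$ to $w$ is symmetric:
\begin{align}
G(s)=s(ms^2+Ds+L)^{-1}=G(s)^T.
\label{G}
\end{align}

\subsection{Load model}
\begin{assumption}\label{asm}
Each net load has the form
\begin{align*}
d_i(t)=A_{i,0}+\sum_{l=1}^{\ell_i}A_{i,l}\cos(\rho_{i,l}t+\varphi_{i,l})
\end{align*}
with $\ell_i<\infty$ and distinct $\rho_{i,1},\dots,\rho_{i,\ell_i}>0$.
\end{assumption}
The controllers know none of these numbers and no bound on any of them.

\subsection{Dynamic model of the generator buses}
For $i\in\GG$, the injection is the mechanical power $p_i=P_{M_i}$. It is driven by the reference $P_{ref_i}$ through the valve position $P_{v_i}$:
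\begin{align*}
T_{CH_i}\dot P_{M_i}&=-P_{M_i}+K_{m_i}P_{v_i},\\
T_{G_i}\dot P_{v_i}&=-P_{v_i}-K_{e_i}w_i/R_i+P_{ref_i},
\end{align*}
with positive constants. Put $u_i=K_{m_i}(P_{ref_i}-K_{e_i}w_i/R_i)$ and $a_i(s)=(1+T_{CH_i}s)(1+T_{G_i}s)$.

\subsection{Dynamic model of the load buses}
For $i\in\LL$, we have $p_i=-P_{C_i}$, where the controllable load responds to the price $\lambda_i$ by
\begin{align*}
\dot P_{C_i}=b_i+c_iP_{C_i}-\lambda_i,\qquad c_i<0.
\end{align*}
Put $u_i=(\lambda_i-b_i)/|c_i|$ and $a_i(s)=1+s/|c_i|$.

\subsection{Outputs and inputs}
We take $u_i$ as the input. At every bus,
\begin{align}
a_i(\partial)p_i=u_i,\qquad u_i(t)\in U_i,
\label{act}
\end{align}
where $U_i\subseteq\real$ is a closed interval with endpoints $u_i^{\min}<u_i^{\max}$, possibly infinite. It limits the valve command or the price. We also allow $a_i=1$, which is the simplified model of~\cite{kzl}. An input is \emph{admissible} if it is measurable, locally bounded and respects the limits. Bus $i$ measures $w_i$, $p_i$ and $P_{\NN_i}$. It knows $m_i$, $D_i$, $U_i$ and the parameters of its own actuator.

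Let $H_i=1/a_i$, $H=\diag(H_i)$ and $E_i(s)=(1-H_i(s))/s$, and let $\tau_i=a_i'(0)$ be the sum of the actuator time constants. Since $H_i$ is a product of first-order lags, $E_i$ is stable and strictly proper, and
\begin{align}
|H_i(s)|\le1,\quad |E_i(s)|\le\tau_i\quad\text{for }\operatorname{Re}s=0.
\label{lag}
\end{align}

\section{Problem statement}
\subsection{Case 1: Frequency restoration under limits.}
The input that reproduces the local load is $v_i=a_i(\partial)d_i$. We say that the frequency is \emph{restored} if
\begin{align}
w(t)\to0,\qquad u(t)-v(t)-L\theta(t)\to0.
\label{goal}
\end{align}
Then $\partial L\theta=Lw\to0$, so~\eqref{act} gives $p-d-L\theta\to0$ and~\eqref{swing} gives $\dot w\to0$. Thus the plant states and inputs approach the manifolds considered in~\cite{kzl}.

Define
\begin{align*}
\alpha_i=u_i^{\min}-\inf_tv_i(t),\qquad\beta_i=u_i^{\max}-\sup_tv_i(t).
\end{align*}
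The \emph{capacity condition} is
\begin{align}
\alpha_i\le\beta_i\ \ \forall i\in\VV,\qquad\sum_{i\in\VV}\alpha_i\le0\le\sum_{i\in\VV}\beta_i.
\label{cap}
\end{align}
It is \emph{strict} if all its inequalities are strict. It requires each bus to cover the swing of its own load, but lets constant power be imported. The buses are not told whether it holds.

\subsection{Case 2: Optimal frequency control under limits.}
Let every $U_i$ be bounded. Fix weights $q_i>0$, with $q_i$ known to bus $i$, and put $Q=\diag(q_i)$. Define
\begin{align*}
J_T=\int_0^Tw^TQw\,dt,\qquad J_T^*=\inf_{u\text{ admissible}}J_T
\end{align*}
for the given initial state and loads. The inputs in the infimum may depend on the whole network, on the future loads and on $T$. The goal is $J_T-J_T^*=o(T)$ in all cases, together with~\eqref{goal} whenever~\eqref{cap} holds.

\section{Controller synthesis for frequency restoration}
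\subsection{Local internal models}
Bus $i$ forms $\eta_{i,0}=\zeta_i-m_iw_i$, where
\begin{align}
\dot\zeta_i=-\zeta_i+p_i-P_{\NN_i}+(m_i-D_i)w_i
\label{res}
\end{align}
and $\zeta_i(0)=m_iw_i(0)$. By~\eqref{swing}, $\dot\eta_{i,0}=-\eta_{i,0}+d_i$, so $\eta_{i,0}$ does not depend on any input. It drives an internal model of variable order $\nu_i$:
\begin{align}
&\dot\eta_{i,l}=-\eta_{i,l}+\eta_{i,l-1},\quad\dot\Lambda_{i,l}=e_i\eta_{i,l},\quad 1\le l\le\nu_i,\nnum\\
&e_i=\eta_{i,0}-\Lambda_i\eta_i,\qquad\nu_i(t)=1+\Big\lfloor\int_0^te_i^2\Big\rfloor.
\label{im}
\end{align}
Here $\eta_i$ is the column and $\Lambda_i$ the row with entries $l=1,\dots,\nu_i$. Each entry starts from zero when it is created. Write the filter as $\dot\eta_i=M_i\eta_i+N_i\eta_{i,0}$. The estimate of $v_i$ is
\begin{align}
\hat v_i=\Lambda_i(I+\Phi_i)a_i(\Phi_i)\eta_i,\qquad\Phi_i=M_i+N_i\Lambda_i.
\label{vhat}
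\end{align}
It is continuous when $\nu_i$ increases, because the enlarged $\Phi_i$ is then block lower triangular and the new entry of $\Lambda_i$ is zero.

\subsection{Controller design}\label{sec:design1}
The exported power is set by an integrator with anti-windup:
\begin{align}
u_i&=\sat_{U_i}(\xi_i+\hat v_i),\label{u1}\\
\dot\xi_i&=-\kappa_iw_i-z_i,\qquad z_i=\dz_{U_i}(\xi_i+\hat v_i),\label{xi}
\end{align}
where $\xi_i(0)$ is arbitrary and
\begin{align}
0<\kappa_i<2D_i/(1+\tau_i)^2.
\label{gain}
\end{align}
The term $z_i$ fades as the peaks of $\xi_i+\hat v_i$ approach a limit, so saturation could persist forever. We therefore add resets that overshoot into the interior. Let $\vartheta_{i,0}=0$, and let $\vartheta_{i,k}$ be the first time $t\ge\vartheta_{i,k-1}+1$, if any, at which $\xi_i+\hat v_i\notin(u_i^{\min},u_i^{\max})$. At that time
\begin{align}
\xi_i\leftarrow\xi_i-\varsigma/k,
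\label{reset}
\end{align}
where $\varsigma=1$ if $\xi_i+\hat v_i\ge u_i^{\max}$ and $\varsigma=-1$ otherwise.

\subsection{Frequency stability guarantee}
\begin{theorem}\label{th1}
Consider the model of Section~\ref{sec:model} under Assumption~\ref{asm}.

(a) If some admissible input achieves $\liminf_{T\to\infty}\frac1T\int_0^T|w|^2=0$ from some initial state, then~\eqref{cap} holds.

(b) If~\eqref{cap} holds, then controller~\eqref{res}--\eqref{reset} achieves~\eqref{goal} and $w\in L^2$ from every initial plant state. Each order $\nu_i$ is eventually constant. The line flows, actuator states and controller states are bounded.

(c) If~\eqref{cap} is strict, then saturation and resets cease after a finite time, and the convergence in~\eqref{goal} is exponential.
\end{theorem}

For $U_i=\real$ the condition is always strict. So in the setting of~\cite[Theorem~V.1]{kzl}, part~(c) gives exponential convergence without knowledge of $\ell_i$ or of a frequency bound. It also covers the actuator dynamics excluded there.

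\section{Controller synthesis for optimal frequency control}
The gradient of $J_T$ with respect to $u_i$ involves the frequencies of all buses and the adjoint of the network. By~\eqref{G}, this adjoint is the network itself with time reversed. If every bus replays its own frequency record backwards as a small injection, the response at bus $i$ therefore contains the gradient that bus $i$ needs. A common random sign separates this response from the rest of $w_i$.

\begin{assumption}\label{asm2}
Every $U_i$ is bounded. The buses share a clock and a sequence of independent uniform signs in $\{-1,1\}$, which may be stored in advance. The loads and the initial state are deterministic.
\end{assumption}

\subsection{Controller design}
Let $B_n=\lceil e^{\sqrt n}\rceil$, $T_1=0$ and $T_{n+1}=T_n+2^nB_n$. \emph{Epoch} $n$ is $[T_n,T_{n+1})$. It consists of $2^n$ \emph{blocks} of length $B=B_n$, and block $k$ is assigned a fresh sign $\sigma_k$. Within an epoch, $y^k$ denotes the restriction of a signal $y$ to block $k$, viewed as a function on $[0,B]$. Put
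\begin{align*}
(\RR y)(t)=y(B-t),\qquad F(s)=(1+s/B)^{-2}.
\end{align*}

Equations~\eqref{res}--\eqref{vhat} and~\eqref{xi}--\eqref{reset} run at all times. Each bus begins each epoch in the \emph{quiet} mode, in which it applies~\eqref{u1}. Let $k_i$ be the first block, if any, whose starting time $t$ satisfies
\begin{align}
\int_{T_n}^tw_i^2\ge2^{n/2}.
\label{trigger}
\end{align}
From block $k_i$ to the end of the epoch, bus $i$ is in the \emph{learning} mode. It then computes the probe
\begin{align}
\psi_i^k=B^{-3}q_i\,(a_iF)\RR w_i^{k-1},
\label{probe}
\end{align}
clipped if necessary to magnitude $(u_i^{\max}-u_i^{\min})/2$. The filter $a_iF$ is proper. The input is
\begin{align}
u_i^k=\sat_{[u_i^{\min}+|\psi_i^k|,\;u_i^{\max}-|\psi_i^k|]}(x_i^k)+\sigma_k\psi_i^k,
\label{u2}
\end{align}
with the plan $x_i^k$ defined next. This input is admissible.

\subsection{Projected gradient learning}
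At the end of block $k+1$, bus $i$ has the gradient estimate
\begin{align}
\hat g_i^k=B^3\sigma_{k+1}\RR H_iw_i^{k+1}.
\label{ghat}
\end{align}
For each candidate period $j=2,\dots,2^n$ it runs a repetitive controller. The function $x_{i,j}^k$ equals the midpoint of $U_i$ for $k_i\le k<k_i+j$, and
\begin{align}
x_{i,j}^{k+j}=\sat_{U_i}(x_{i,j}^k-B^{-7}\hat g_i^k),\qquad k\ge k_i.
\label{ogd}
\end{align}
The plan is the convex combination $x_i^k=\sum_j\mu_{i,j}^kx_{i,j}^k$ with
\begin{align}
\mu_{i,j}^k\propto\exp\Big(-B^{-8}\sum_{\substack{k_i\le l\le k-2\\ k-l\text{ even}}}\langle\hat g_i^l,x_{i,j}^l\rangle\Big).
\label{hedge}
\end{align}
Both $x_i^k$ and $\psi_i^k$ use only local data recorded before block $k$.

\subsection{Frequency stability and optimality guarantee}
\begin{theorem}\label{th2}
Consider the model of Section~\ref{sec:model} with the controller of this section, under Assumption~\ref{asm2} and from any initial plant state.

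(a) Suppose Assumption~\ref{asm} and~\eqref{cap} hold. For every sign sequence, all buses are quiet after a finite time, and the conclusions of Theorem~\ref{th1}(b) hold. If~\eqref{cap} is strict, so do those of Theorem~\ref{th1}(c).

(b) Under Assumption~\ref{asm}, whether or not~\eqref{cap} holds, almost surely
\begin{align*}
0\le J_T-J_T^*=O\big(Te^{-\sqrt{\ln T}}\big).
\end{align*}

(c) Suppose $d=d^\circ+\delta$, where $d^\circ$ satisfies Assumption~\ref{asm} and $\delta$ is bounded and measurable. Then almost surely
\begin{align*}
J_T-J_T^*\le C_0\int_0^T|\delta|\,dt+O\big(Te^{-\sqrt{\ln T}}\big),
\end{align*}
where $C_0$ depends only on the plant, the limits, $Q$ and a bound on $|d|$ and $|d^\circ|$. If $d$ is almost periodic, that is, a uniform limit of finite sums of sinusoids, then $J_T-J_T^*=o(T)$ almost surely.
\end{theorem}

\begin{remark}
The buses need not agree on their modes. A bus stays quiet only while its own frequency is small. Its gradient estimate~\eqref{ghat} is then small as well, so little is lost by not learning.
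\end{remark}

\begin{remark}
The frequency trajectories produced by admissible inputs form a closed convex subset of $L^2[0,T]$. Hence there is a unique optimal one, $w^{\rm opt}$, and $\|Q^{1/2}(w-w^{\rm opt})\|_2^2\le J_T-J_T^*$. Part~(b) thus also shows that $w$ follows the optimal trajectory in mean square.
\end{remark}

\section{Analysis}
Below, $C$ and $\gamma$ denote positive constants that may change from line to line.

\subsection{Proof of Theorem~\ref{th1}}
We begin with (a). For every integer $k\ge1$ there is an interval $[t_k,t_k+k]$ on which $\|w\|_2\le1/k$, since otherwise the lower limit would be positive. Put $\xi^{(k)}=L\theta(t_k)$. On that interval, $\|w\|_1\le k^{-1/2}$ and $|L\theta-\xi^{(k)}|\le Ck^{-1/2}$. By~\eqref{swing} and~\eqref{act}, in the sense of distributions,
\begin{align}
u_i-v_i-\xi_i^{(k)}=a_i(\partial)\big[m_i\dot w_i+D_iw_i+P_{\NN_i}-\xi_i^{(k)}\big].
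\label{dist}
\end{align}

Fix $\varepsilon>0$. Since $v_i$ is almost periodic and Lipschitz, there are $S,S'>0$ such that every interval of length $S$ contains an interval of length $S'$ on which $v_i\ge\sup v_i-\varepsilon$. Choose such an interval inside $[t_k,t_k+S]$. Test~\eqref{dist} against a translate, supported there, of a fixed smooth probability density. After integration by parts, the right side tends to zero as $k\to\infty$. Therefore
\begin{align*}
\sup v_i-\varepsilon+\xi_i^{(k)}\le u_i^{\max}+o(1).
\end{align*}
So $\limsup_k\xi_i^{(k)}\le\beta_i$, and in the same way $\liminf_k\xi_i^{(k)}\ge\alpha_i$. Since $\sum_i\xi_i^{(k)}=0$, condition~\eqref{cap} follows.

The next two claims concern one internal model, and we drop the index $i$.

\textbf{Claim A:} For any bounded measurable $d$, system~\eqref{im} has a solution for all $t\ge0$, and $|\Lambda(t)|=O(\sqrt t)$. Under Assumption~\ref{asm}, $e\in L^2$, so $\nu$ is eventually constant.
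\begin{IEEEproof}
Every $|\eta_l|$ is at most $\sup|d|$. The norm $|\Lambda|$ does not jump when $\nu$ increases, and $\partial|\Lambda|^2=2e(\eta_0-e)\le\eta_0^2-e^2$. Thus $|\Lambda(t)|^2+\int_0^te^2\le Ct$. In particular $\nu$ is finite on bounded intervals, which proves the first statement.

Under Assumption~\ref{asm}, put $\Pi(s)=s\prod_l(s^2+\rho_l^2)$ and $\nu^\circ=2\ell+1$. Let $\mathcal Y$ be the finite-dimensional space of real solutions of $\Pi(\partial)y=0$. Let $y_l=(1+\partial)^{-l-1}d\in\mathcal Y$. Once $\eta_l$ has been created, $\eta_l-y_l\to0$ exponentially. Expand
\begin{align*}
\Pi(s)=(1+s)^{\nu^\circ}-\sum_{l=1}^{\nu^\circ}\Lambda_l^\circ(1+s)^{\nu^\circ-l}.
\end{align*}
The identity $\Pi(\partial)y_{\nu^\circ}=0$ reads $y_0=\sum_l\Lambda_l^\circ y_l$.

If $\nu$ never reaches $\nu^\circ$, then $e\in L^2$ by the definition of $\nu$. Otherwise pad $\Lambda^\circ$ with zeros. From the time at which $\nu=\nu^\circ$, the signal $e^\circ=\eta_0-\Lambda^\circ\eta$ decays exponentially, $|\Lambda-\Lambda^\circ|$ has no jumps, and
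\begin{align*}
\partial|\Lambda-\Lambda^\circ|^2=2e(e^\circ-e)\le(e^\circ)^2-e^2.
\end{align*}
Integration gives $e\in L^2$.
\end{IEEEproof}

\textbf{Claim B:} Under Assumption~\ref{asm}, $\hat v-v\to0$ exponentially.
\begin{IEEEproof}
Let $\nu$ have its final value and put $y=(y_1,\dots,y_\nu)^T$. The space $\mathcal Y$ and its supremum norm are shift invariant, and the $L^2[0,1]$ norm is also a norm on $\mathcal Y$. By equivalence of norms,
\begin{align}
\sup_{\real}|f|^2\le C\int_t^{t+1}f^2\qquad\forall f\in\mathcal Y,\ \forall t.
\label{window}
\end{align}

Since $e\in L^2$ and $\eta$ is bounded, the oscillation of $\Lambda$ on $[t,t+1]$ tends to zero. Also $\Lambda(\eta-y)\to0$ by Claim~A. Hence the function $f_t=y_0-\Lambda(t)y\in\mathcal Y$, with $\Lambda(t)$ frozen, differs from $e$ by $o(1)$ on $[t,t+1]$. By~\eqref{window}, $f_t\to0$ in $\mathcal Y$. The span of $y_1,\dots,y_\nu$ is closed, so $y_0=\Lambda^*y$ for some constant row $\Lambda^*$.

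Let $\mathcal S\subseteq\real^\nu$ be the span of the values of $y$, and let $\tilde\Lambda$ be the orthogonal projection of $(\Lambda-\Lambda^*)^T$ onto $\mathcal S$. Using $|\Lambda|=O(\sqrt t)$, we get
\begin{align*}
\dot\Lambda^T=-yy^T\tilde\Lambda+O(e^{-\gamma t}),\quad\dot{\tilde\Lambda}=-yy^T\tilde\Lambda+O(e^{-\gamma t}).
\end{align*}
By~\eqref{window}, $\int_t^{t+1}yy^T$ is positive definite on $\mathcal S$, uniformly in $t$. For a bounded regressor with this property, the system $\dot x=-yy^Tx$ on $\mathcal S$ is uniformly exponentially stable~\cite[Theorem~2.5.1]{sastry}. Hence $\tilde\Lambda$ and $\dot\Lambda$ tend to zero exponentially, and $\Lambda$ is bounded.

Every derivative $y^{(j)}$ takes values in $\mathcal S$, and $\dot y=(M+N\Lambda^*)y$. Consequently
\begin{align*}
\Phi y^{(j)}=y^{(j+1)}+N\tilde\Lambda^Ty^{(j)},\quad\Lambda y^{(j)}=y_0^{(j)}+\tilde\Lambda^Ty^{(j)}.
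\end{align*}
By induction on $j$, the differences $\Phi^j\eta-y^{(j)}$ and $\Lambda\Phi^j\eta-y_0^{(j)}$ tend to zero exponentially. The claim follows from $(1+\partial)a(\partial)y_0=v$.
\end{IEEEproof}

Now assume~\eqref{cap}. Choose real numbers $\xi_i^*$ between $\alpha_i$ and $\beta_i$ with $\sum_i\xi_i^*=0$. Then $u_i^*=v_i+\xi_i^*$ satisfies
\begin{align}
u_i^{\min}+\varepsilon\le u_i^*(t)\le u_i^{\max}-\varepsilon\qquad\forall t
\label{margin}
\end{align}
with $\varepsilon=0$. If~\eqref{cap} is strict, we choose $\xi^*$ so that~\eqref{margin} holds with some $\varepsilon>0$. By connectivity, $\xi^*=L\theta^*$ for some $\theta^*$. Put $\tilde\theta=\theta-\theta^*$, $\tilde\xi=\xi-\xi^*$, $\tilde v=\hat v-v$ and
\begin{align*}
W=\tfrac12w^Tmw+\tfrac12\tilde\theta^TL\tilde\theta+\sum_i\frac{\tilde\xi_i^2}{2\kappa_i}.
\end{align*}
Let $X$ collect $w$, $L\theta$, $\xi$ and the actuator states.

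\textbf{Claim C:} If all buses apply~\eqref{u1} on $[t_0,t)$, then
\begin{align*}
W(t)+\int_{t_0}^t(|w|^2+|z|^2)+\!\!\sum_{\substack{i,k:\\ t_0<\vartheta_{i,k}\le t}}\!\frac{\varepsilon}{k}\le C(1+|X(t_0)|^2),
\end{align*}
where $C$ does not depend on $t_0$ or $t$.
\begin{IEEEproof}
We have $u_i-u_i^*=\tilde\xi_i+\tilde v_i-z_i$ and $a_i(\partial)(d_i+\xi_i^*)=u_i^*$. Thus $p_i-d_i-\xi_i^*$ equals $H_i(\tilde\xi_i+\tilde v_i-z_i)$ plus a free response. Substituting $H_i=1-sE_i$ in the first term and using~\eqref{xi} gives
\begin{align}
p_i-d_i-\xi_i^*=\tilde\xi_i+\kappa_iE_iw_i+(E_i-H_i)z_i+\varrho_i.
\label{pdec}
\end{align}
The remainder $\varrho_i$ consists of $H_i\tilde v_i$, the effect of the state at $t_0$, and the responses of $E_i$ to the resets. By Claim~B,
\begin{align*}
|\varrho_i(t)|\le{}&C(1+|X(t_0)|)e^{-\gamma(t-t_0)}\\
&+C\sum_{k:\,\vartheta_{i,k}\le t}k^{-1}e^{-\gamma(t-\vartheta_{i,k})}.
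\end{align*}
The resets are at least one time unit apart. By the Cauchy--Schwarz inequality, the square of the last sum is at most $C\sum_{\vartheta_{i,k}\le t}k^{-2}e^{-\gamma(t-\vartheta_{i,k})}$. Hence $\|\varrho_i\|_2\le C(1+|X(t_0)|)$, and the bound on $|\varrho_i(t)|$ tends to zero as $t\to\infty$.

Since $u_i^*\in U_i$, we have $z_i(u_i-u_i^*)\ge0$, that is, $\tilde\xi_iz_i\ge z_i^2-\tilde v_iz_i$. Between resets, \eqref{swing}, \eqref{xi} and~\eqref{pdec} therefore give
\begin{align*}
\dot W\le\sum_i\Big[&-D_iw_i^2+\kappa_iw_iE_iw_i+w_i(E_i-H_i)z_i\\
&-z_i^2/\kappa_i+w_i\varrho_i+\tilde v_iz_i/\kappa_i\Big].
\end{align*}
By~\eqref{lag}, the integral of the first four terms over $[t_0,t]$ is at most
\begin{align*}
-(D_i-\kappa_i\tau_i)\|w_i\|_2^2+(1+\tau_i)\|w_i\|_2\|z_i\|_2-\|z_i\|_2^2/\kappa_i.
\end{align*}
This quadratic form is negative definite if $\kappa_i(4\tau_i+(1+\tau_i)^2)<4D_i$. That inequality follows from~\eqref{gain} because $4\tau_i\le(1+\tau_i)^2$. Young's inequality absorbs the last two terms at the cost of $C(\|\varrho_i\|_2^2+\|\tilde v_i\|_2^2)$.

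Just before the $k$th reset of bus $i$, \eqref{margin} gives $\varsigma(\tilde\xi_i+\tilde v_i)\ge\varepsilon$. So $\tilde\xi_i^2$ changes by
\begin{align*}
-2\varsigma\tilde\xi_i/k+k^{-2}\le-2\varepsilon/k+2|\tilde v_i(\vartheta_{i,k})|+k^{-2}.
\end{align*}
The last two terms are summable, since $\vartheta_{i,k}\ge k$. Adding the jumps to the integral of $\dot W$ proves the claim.
\end{IEEEproof}

We turn to (b). Claims A--C show that all the states listed there are bounded and that $w,z\in L^2$. As $\dot w$ is bounded, $w\to0$. The resets and $\tilde v$ tend to zero. So on $[t,t+1]$ the signal $z$ is within $o(1)$ of a function whose Lipschitz constant does not depend on $t$, and $z\in L^2$ implies $z\to0$.

Now~\eqref{pdec} gives $p-d-\xi\to0$, and hence $m\dot w=\xi-L\theta+o(1)$. The oscillation of $\xi-L\theta$ on $[t,t+1]$ tends to zero. Integrating over this interval yields $\xi-L\theta\to0$. Finally,
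\begin{align}
u-v-L\theta=(\xi-L\theta)+\tilde v-z\to0.
\label{last}
\end{align}

For (c) we have $\varepsilon>0$. The harmonic series diverges, so Claim~C allows only finitely many resets. By the definition of the reset times, $\xi_i+\hat v_i$ then stays in the interior of $U_i$ after a finite time. From then on, subtract from the actuator states their steady-state response to $v$, and call the resulting state $X'$. It obeys a linear time-invariant equation $\dot X'=\mathcal AX'+\mathcal B\tilde v$. Write $(w,\xi-L\theta)=\mathcal CX'$.

The unforced equation is the closed loop with $U_i=\real$ and $d=\hat v=0$. Part~(b) applies to it from every initial state, so $\mathcal Ce^{\mathcal At}\to0$. The entries of this matrix are exponential polynomials, and so they decay exponentially. By Claim~B and variation of constants, $\mathcal CX'\to0$ exponentially. Together with~\eqref{last}, this proves (c).\hfill$\blacksquare$

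\subsection{Proof of Theorem~\ref{th2}}
The limits and loads are bounded and the plant is stable. Hence $w$, $L\theta$ and the actuator states are bounded by one constant for all admissible inputs.

For (a), $\hat v$ is bounded by Claim~B. When $|\xi_i|$ is large, $z_i$ has the sign of $\xi_i$ and exceeds $\kappa_i|w_i|$ in magnitude, so both~\eqref{xi} and~\eqref{reset} decrease $|\xi_i|$. Resets have size at most one. Thus $X$ is bounded uniformly in time and in the signs. Apply Claim~C from $T_n$ up to the first time in epoch $n$ at which some bus would start learning. It bounds the left side of~\eqref{trigger} by a constant independent of $n$. For large $n$, therefore, no bus starts learning. The proofs of Theorem~\ref{th1}(b) and (c) apply from that epoch onward.

Part (b) is part (c) with $\delta=0$, so we prove (c). By Claim~A, $\hat v$ is defined for all time, and it does not depend on the signs. Let $\rho_1,\dots,\rho_r$ be all the frequencies of $d^\circ$. The choice of $B_n$ ensures that $B_n\to\infty$ and
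\begin{align}
B_n^{9r+20}\le C2^n.
\label{slow}
\end{align}

Fix a large $n$. From now on, constants do not depend on $n$, $k$ or the signs. On $[0,B]$, the operators $G$, $sG$, $H$, $F$, $\RR$ and their adjoints have $L^1$ and $L^\infty$ gains at most $C$. The filter $a_iF$ is a product of two factors of the form $(1+\tau s)/(1+s/B)$ with $\tau\ge0$. Each has $L^\infty$ gain at most $1+2\tau B$. Hence
\begin{align}
\|\psi_i^k\|_\infty\le C/B,\qquad\|\hat g_i^k\|_\infty\le CB^3,
\label{sizes}
\end{align}
and the probe is not clipped. For a quiet bus, put $\psi_i^k=0$ and $x_i^k=u_i^k$. Then $\|u^k-x^k\|_\infty\le C/B$ in both modes. We use~\eqref{ghat} to define $\hat g_i^k$ for all buses and all $k<2^n$.

For an admissible $\phi$ and a bounded $y$ on $[0,B]$, let
\begin{align*}
f(\phi,y)=\|Q^{1/2}G(H\phi-y)\|_2^2,\quad f^*(y)=\min_\phi f(\phi,y).
\end{align*}
The minimum exists by convexity and weak compactness. For $y,y'$ obeying the bound on $|d|$ and $|d^\circ|$,
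\begin{align}
|f(\phi,y)-f(\phi,y')|\le\tfrac12C_0\|y-y'\|_1,
\label{lip}
\end{align}
with $C_0$ as in the theorem. Under any admissible input,
\begin{align}
w^k=G(Hu^k-d^k)+w_{\rm fr}^k,\qquad|w_{\rm fr}^k(t)|\le Ce^{-\gamma t},
\label{block}
\end{align}
where the free response $w_{\rm fr}^k$ is determined by the state at the start of the block. So every admissible input satisfies
\begin{align}
\|Q^{1/2}w^k\|_2^2\ge f^*(d^k)-C.
\label{lower}
\end{align}
We first construct a piecewise periodic input that nearly attains this bound.

\textbf{Claim D:} There are a period $j^*\in\{2,\dots,2^n\}$ and deterministic admissible $\phi^1,\dots,\phi^{2^n}$ such that
\begin{align*}
f(\phi^k,d^k)\le f^*(d^k)+C_0\|\delta^k\|_1+C.
\end{align*}
The indices split into at most $C2^nB^{-8}$ arithmetic progressions of step $j^*$, on each of which $\phi^k$ does not depend on $k$.
\begin{IEEEproof}
By Dirichlet's simultaneous approximation theorem, there is an integer $1\le j\le B^{9r}$ such that each $j\rho_lB/(2\pi)$ is within $B^{-9}$ of an integer. Put $j^*=2j$. By~\eqref{slow}, $j^*\le2^nB^{-8}$ for large $n$. Moreover,
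\begin{align*}
\sup_t|d^\circ(t+j^*B)-d^\circ(t)|\le CB^{-9}.
\end{align*}
Cut each residue class modulo $j^*$ into runs of $B^8$ consecutive members, the last one possibly shorter. There are at most $2^nB^{-8}+j^*$ runs. On a run with first member $k_0$, let $\phi^k$ be a fixed minimizer of $f(\cdot,(d^\circ)^{k_0})$. For $k$ in this run,
\begin{align*}
\|d^k-(d^\circ)^{k_0}\|_1\le\|\delta^k\|_1+B\cdot B^8\cdot CB^{-9}.
\end{align*}
Apply~\eqref{lip} once to $f(\phi^k,\cdot)$ and once to $f^*$.
\end{IEEEproof}

Let $\dagger$ denote the $L^2$ adjoint, and put $g^k=(GHF)^\dagger Qw^k$.

\textbf{Claim E:} $\|Q^{1/2}w^k\|_2^2-f(\phi^k,d^k)\le2\langle g^k,x^k-\phi^k\rangle+C$.
\begin{IEEEproof}
By convexity of the squared norm and~\eqref{block}, the left side is at most $2\langle Qw^k,GH(u^k-\phi^k)\rangle+C$. With $F_1=(1+s/B)^{-1}$ we have $1-F=(s/B)(F_1+F_1^2)$. So $GH(1-F)$ has $L^\infty$ gain at most $C/B$. The block has length $B$. Replacing $GH$ by $GHF$, and then $u^k$ by $x^k$, therefore changes the inner product by at most $C$.
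\end{IEEEproof}

By~\eqref{trigger}, the integral of $w_i^2$ over the quiet blocks of bus $i$ is at most $2^{n/2}+CB$. The Cauchy--Schwarz inequality and~\eqref{slow} give
\begin{align}
\sum_{k:\ i\text{ quiet}}\|w_i^k\|_1\le CB2^{3n/4}\le C2^nB^{-4}.
\label{quiet}
\end{align}
Let $\FF_k$ be generated by all signs up to and including block $k$, those of earlier epochs included.

\textbf{Claim F:} For $k<2^n$, we have $\hat g^k=g^k+\sigma_{k+1}h^k+\varrho^k$, where $h^k$ is $\FF_k$-measurable, $\|h^k\|_\infty\le CB^3$, and $\sum_k\|\varrho^k\|_1\le C2^n$.
\begin{IEEEproof}
The modes in block $k$ and the probe $\psi^k$ are $\FF_{k-1}$-measurable. We first show that
\begin{align}
u^k=\bar u^k+\sigma_k\psi^k+\epsilon^k,\quad\sum_k\|\epsilon^k\|_\infty\le C2^nB^{-4},
\label{udec}
\end{align}
with $\bar u^k$ admissible and $\FF_{k-1}$-measurable. For a learning bus, this is~\eqref{u2} with $\epsilon_i^k=0$.

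A quiet bus may react to the probes of the others within the block. For such a bus, let $\bar\xi_i$ solve $\dot{\bar\xi}_i=-\dz_{U_i}(\bar\xi_i+\hat v_i)$ on the block, starting from the value of $\xi_i$ just before it. Put $\bar u_i^k=\sat_{U_i}(\bar\xi_i+\hat v_i)$. Since $\dz_{U_i}$ is nondecreasing, $\partial|\xi_i-\bar\xi_i|\le\kappa_i|w_i|$ almost everywhere between resets. So $\|\epsilon_i^k\|_\infty$ is at most $\kappa_i\|w_i^k\|_1$ plus the sizes of the resets in the block. All resets of bus $i$ before $T_{n+1}$ have total size at most $1+\ln T_{n+1}\le Cn$. With~\eqref{slow} and~\eqref{quiet}, this proves~\eqref{udec}.

Let $\chi^k$ be the diagonal matrix that indicates the buses learning in block $k$. By~\eqref{probe},
\begin{align*}
H\psi^{k+1}=B^{-3}F\RR Q\chi^{k+1}w^k.
\end{align*}
A convolution operator $Y$ on $[0,B]$ has adjoint
\begin{align*}
(Y^\dagger y)(t)=\int_t^BY(t'-t)^Ty(t')\,dt',
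\end{align*}
that is, $Y^\dagger=\RR Y^T\RR$. Since $G$ is symmetric, $H$ is diagonal and $F$ is scalar, $(GHF)^\dagger=\RR HGF\RR$. Hence
\begin{align*}
B^3\RR H\,GH\psi^{k+1}=(GHF)^\dagger Q\chi^{k+1}w^k.
\end{align*}
Insert~\eqref{block} and~\eqref{udec} for block $k+1$ into~\eqref{ghat}. Since $\sigma_{k+1}^2=1$, we obtain the decomposition with
\begin{align*}
h^k&=B^3\RR H\big[G(H\bar u^{k+1}-d^{k+1})+w_{\rm fr}^{k+1}\big],\\
\varrho^k&=B^3\sigma_{k+1}\RR HGH\epsilon^{k+1}\\
&\quad-(GHF)^\dagger Q(I-\chi^{k+1})w^k.
\end{align*}
The stated properties of $h^k$ are immediate. The first term of $\varrho^k$ has $L^1$ norm at most $CB^4\|\epsilon^{k+1}\|_\infty$, and these norms sum to at most $C2^n$ by~\eqref{udec}. A bus that is quiet in block $k+1$ is also quiet in block $k$, so~\eqref{quiet} bounds the sum for the second term.
\end{IEEEproof}

\textbf{Claim G:} For every sign sequence, every bus $i$ and every $K<2^n$,
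\begin{align*}
\sum_{k\le K}\langle\hat g_i^k,x_i^k-\phi_i^k\rangle\le C2^n.
\end{align*}
\begin{IEEEproof}
If bus $i$ is quiet in block $k+1$, the $k$th term is at most $CB^3\|w_i^{k+1}\|_1$. By~\eqref{quiet}, these terms sum to at most $C2^n$. The term $k=k_i-1$ is at most $CB^4\le C2^n$. It remains to treat $k_i\le k\le K$.

We use the standard bound for exponential weights~\cite[Theorem~2.2]{cbl}, rescaled. With $n_e$ experts, $n_r$ rounds, rate $\beta$ and arbitrary losses in $[-A,A]$, the total weighted loss exceeds the total loss of any expert by at most $\beta^{-1}\ln n_e+\beta n_rA^2/2$. Rule~\eqref{hedge} runs this algorithm separately on the even and the odd blocks, with $\beta=B^{-8}$ and $n_e,n_r\le2^n$. By~\eqref{sizes} we may take $A=CB^4$. Therefore
\begin{align}
\sum_{k=k_i}^K\langle\hat g_i^k,x_i^k-x_{i,j^*}^k\rangle\le CnB^8+C2^n\le C2^n.
\label{reg1}
\end{align}

Saturation does not increase the distance to $\phi_i^k$. So~\eqref{ogd}, which we also use when $k+j^*>2^n$, gives
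\begin{align*}
&2\langle\hat g_i^k,x_{i,j^*}^k-\phi_i^k\rangle\le B^{-7}\|\hat g_i^k\|_2^2\\
&\qquad+B^7\big(\|x_{i,j^*}^k-\phi_i^k\|_2^2-\|x_{i,j^*}^{k+j^*}-\phi_i^k\|_2^2\big).
\end{align*}
The first term on the right is at most $C$ by~\eqref{sizes}. On the part of each progression of Claim~D that lies in $[k_i,K]$, the second term telescopes to at most $CB^8$. There are at most $C2^nB^{-8}$ progressions, so the total is at most $C2^n$. Adding~\eqref{reg1} proves the claim.
\end{IEEEproof}

The function $x^k$ is $\FF_k$-measurable and $\phi^k$ is deterministic. Hence
\begin{align*}
Z_K=\sum_{k\le K}\sigma_{k+1}\langle h^k,x^k-\phi^k\rangle
\end{align*}
is a zero-mean martingale with increments bounded by $CB^4$. Doob's inequality and~\eqref{slow} give
\begin{align*}
\mathbb P\Big(\max_{K<2^n}|Z_K|>2^n\Big)\le CB^82^{-n}\le C2^{-3n/5}.
\end{align*}
By the Borel--Cantelli lemma, almost surely $\max_K|Z_K|\le2^n$ in all but finitely many epochs.

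In every large epoch with this property, Claims~F and~G give $\sum_{k\le K}\langle g^k,x^k-\phi^k\rangle\le C2^n$ for all $K<2^n$. Claims~D and~E then give
\begin{align}
\sum_{k\le K}\big(\|Q^{1/2}w^k\|_2^2-f^*(d^k)-C_0\|\delta^k\|_1\big)\le C2^n.
\label{epoch}
\end{align}
The last block of an epoch, or an unfinished block, costs at most $CB\le C2^n$.

Let $T\in[T_n,T_{n+1})$. Sum~\eqref{epoch} over the epochs up to $n$, and bound $J_T^*$ from below by~\eqref{lower} on the same blocks. The finitely many exceptional epochs add a finite random constant. Thus, almost surely,
\begin{align*}
J_T-J_T^*\le C_0\int_0^T|\delta|\,dt+O(2^n).
\end{align*}
For large $n$ we have $\ln T\le\ln(2^{n+1}B_n)\le n-1$. So $T\ge2^{n-1}B_{n-1}\ge2^{n-1}e^{\sqrt{\ln T}}$, which gives the stated bound.

Finally, let $d$ be almost periodic. For each integer $l\ge1$, choose $d^\circ$ with $\sup|\delta|\le1/l$. The controller does not depend on this choice, and one constant $C_0$ serves all $l$. Hence almost surely $\limsup_T(J_T-J_T^*)/T\le C_0/l$ for every $l$.\hfill$\blacksquare$

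\section{Examples}
The following examples are analytical; we report no simulations. Take two buses with $a_i=1$, $m_i=q_i=t_{12}=1$ and $D_1=D_2=D_0\le1$. Let $U_2=[-\frac12,\frac12]$ and $U_1=[-A,A]$ with $A\ge10$.

\textbf{The capacity condition.}
For $d_1=0$ and $d_2=5+0.4\cos t$, we have $\alpha_2=-5.1$ and $\beta_2=-4.9$. Condition~\eqref{cap} is strict. The frequency is restored exponentially, although the mean load at bus~2 is ten times its limit. For $d_2=-d_1=\cos t$ the total load vanishes, but $\alpha_2>\beta_2$. No admissible input restores the frequency, however large $A$ is.

\textbf{The cost of regulating locally.}
Let $d_1=0$ and $d_2=\cos t$. The input $u_1=-D_0\sin t$, $u_2=0$ has the steady state $\theta_1=\cos t$, $\theta_2=0$. By Theorem~\ref{th2}, our controller achieves $\limsup J_T/T\le\frac12$ almost surely.

Now consider any admissible input with $w_1\to0$, as a controller devoted to the frequency of bus~1 would seek. The flow $P=\theta_2-\theta_1$ is bounded and satisfies
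\begin{align*}
\dot w_2+D_0w_2+P=u_2-\cos t,\qquad\dot P=w_2-w_1.
\end{align*}
Hence
\begin{align*}
\partial(w_2\cos t+P\sin t)={}&(u_2-\cos t-D_0w_2)\cos t\\
&-w_1\sin t.
\end{align*}
Averaging and using $|u_2|\le\frac12$ gives
\begin{align*}
\limsup_{T\to\infty}\frac{D_0}T\int_0^Tw_2\cos t\,dt\le\frac1\pi-\frac12.
\end{align*}
By the Cauchy--Schwarz inequality, $\liminf J_T/T\ge(1-2/\pi)^2/(2D_0^2)$. Holding bus~1 at the nominal frequency puts bus~2 in resonance, and the ratio to the optimal cost is unbounded as $D_0\to0$.

\section{Conclusion}
For linearized networks with unknown sinusoidal loads, condition~\eqref{cap} decides whether the frequency can be restored under actuator limits, and a local controller restores it whenever it can be. With finite limits, a common clock and shared random signs, local controllers also attain the centralized noncausal optimum in long-run average. The results assume exact local parameters and noise-free measurements, and Theorem~\ref{th2} relies on the symmetry~\eqref{G}. The learning layer has growing memory, and its guarantee is asymptotic. We do not claim that its rate is optimal or that its transients are practical.

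\end{document}
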